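# The Price of Cyclic Training in Generative AI

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Taitler and Ben-Porat's model of a generative AI (GenAI) competing with a human forum, retraining at fixed intervals need not maximize revenue. We determine how much such cyclic training can lose in the long run, allowing it a finite warm-up. In every instance, the optimal revenue is at most the best revenue obtainable by training every $k$ rounds while paying only every $k+1$ rounds. This yields the exact worst-case loss for every reward and training cost, and shows that halving the training cost always compensates for cyclic training. The optimal schemes themselves can be intricate. Every periodic pattern whose period is coprime to its number of trainings is essentially the only optimum of some instance. Under a dominance condition on fresh models, which the running example of the original paper satisfies, no eventually periodic scheme is optimal for uncountably many training costs. Finally, we give instances in which the optimal scheme nearly halves user welfare, while every profitable cyclic scheme leaves it nearly intact.

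## 1 Introduction

A GenAI service must be retrained to remain useful, and retraining is expensive. The simplest policy is a calendar: train once every $k$ rounds. If each release erased the past, the best calendar would be optimal. However, a release does not erase the past. Users who leave a human forum make that forum worse, which discourages them from returning. Traffic before a release therefore affects traffic after it.

Taitler and Ben-Porat [15] modeled this feedback and used it to exhibit a Braess-type paradox, in which users would be better off without GenAI. They also found an instance where alternating gaps of two and three rounds beats every calendar, by less than $10^{-4}$ per round. The example does not reveal whether this is a small accident or the trace of a large effect. How much can GenAI gain by training irregularly? What does the best schedule look like, and does it matter to users?

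**Our contribution.** We first show that irregular training is worth at most one free round per training.

**Theorem 1 (informal).** *In every instance, no scheme earns more in the long run than the best scheme that, after a warm-up, trains every $k$ rounds but is billed only every $k+1$ rounds.*

The proof uses only continuity and monotonicity of the dynamics, so it covers arbitrarily strong network effects. With reward $r$ and training cost $c$, we deduce that the worst-case loss per round from cyclic training is exactly
$$
g(r,c)=\max_{k\ge1}\Big(\min\Big\{r,\frac ck\Big\}-\frac{c}{k+1}\Big).
$$
For $c=r$, this is half of the reward from the entire market.

Second, we study the optimal schemes. With suitably steep network effects, any periodic pattern whose period is coprime to its number of trainings can be forced, however bursty it is. In contrast, when the dynamics contract and fresh models are sufficiently dominant, evenly spaced training is optimal and its frequency is a devil's staircase in the cost. In particular, changing only the training cost in the example of [15] can make every eventually periodic scheme suboptimal.

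Third, we show that in some instances irregularity alone accounts for nearly all of the harm to users. We also extend Theorem 1 to the regulation proposed in [15], which caps the time between trainings.

### 1.1 Related Work

The closest work is [15], which contains the model, the example above, and an approximation algorithm for instances with limited network effects. Later work studies other decisions in the relationship between GenAI and human platforms, including selective response [16], data sharing [17] and collaboration with forums [9]. We know of no earlier worst-case analysis of cyclic training in this model.

Periodic schedules are classical in maintenance [2], where a service completely resets the serviced machine. Alternating release cycles arise in product launches with strategic consumers [11]. Cutting and rejoining trajectories shows that periodic solutions suffice in planar continuous-time control [3]. Our main proof also cuts and rejoins, but it must track both age and traffic, and it loses one round at each cut. Our comparison with a cheaper cyclic trainer follows the style of Roughgarden and Tardos [14].

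Section 4.2 builds on established methods. The optimality of evenly spaced sequences for multimodular objectives is due to Hajek [10] and Altman, Gaujal and Hordijk [1], and we use Murota's equivalent formulation [12, 13]. Devil's staircases are familiar from statistical physics [4, 5], and evenly spaced policies appear in costly Kalman filtering [8]. Our contribution there is to prove the required supermodularity for the softmax dynamics, with bounds strong enough to determine the staircase.

## 2 Model

We use the model of [15].

**GenAI.** In round $t$, GenAI either trains ($x_t=1$) or does not ($x_t=0$), and $x_1=1$. The *age* $\gamma_t$ is the number of rounds since the latest training, so $\gamma_t=0$ exactly when $x_t=1$. A proportion $p_t$ of the users choose GenAI, and they receive utility $R^c(\gamma_t)$. The revenue of a scheme $\mathbf x$ is
$$
V_T(\mathbf x)=\frac1T\sum_{t=1}^T(rp_t-cx_t),
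$$
where $r,c>0$. The maintenance cost of [15] subtracts the same constant from every scheme, and we set it to zero. We write $V(\mathbf x)=\limsup_T V_T(\mathbf x)$ and $V^\star=\limsup_T\max_{\mathbf x}V_T(\mathbf x)$.

**Forum.** The remaining users choose Forum and receive $R^s(p_t)$. The welfare in round $t$ is $u_t=p_tR^c(\gamma_t)+(1-p_t)R^s(p_t)$. Without GenAI it would be $R^s(0)$.

**User behavior.** The initial proportion $p_1\in[0,1]$ is given. With $\sigma(z)=1/(1+e^{-z})$ and sensitivity $0<\beta<\infty$,
$$
p_{t+1}=f_{\gamma_t}(p_t),\qquad f_j(p)=\sigma\big(\beta(R^c(j)-R^s(p))\big).
$$

**Assumptions.** Both utility functions are nonnegative and strictly decreasing, and $R^s$ is differentiable. Moreover, $R^c(j)<R^s(0)<R^c(0)$ for some $j$.

**Example 1.** The running example of [15] has $R^c(j)=3\cdot2^{-j}$, $R^s(p)=1-p$ and $\beta=r=p_1=1$. That paper fixes $c=0.504$, whereas we let $c$ vary.

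## 3 GenAI's Revenue and the Price of Cyclic Training

As in the broad definition of [15], we allow a cyclic scheme a warm-up.

**Definition 1 (Cyclic scheme).** A scheme is *$k$-cyclic* if, after a finite prefix, it trains exactly once every $k$ rounds. Let $S_k$ be the supremum of the long-run average proportion over $k$-cyclic schemes. The best cyclic revenue is $V^{\rm cyc}=\sup_k(rS_k-c/k)$.

By monotonicity, the prefix may be taken to train in every round. If $p_1=1$, no prefix is needed.

**Theorem 2 (One free round per training).** *In every instance,*
$$
\sup_{k\ge1}\Big(rS_k-\frac ck\Big)\ \le\ V^\star\ \le\ \sup_{k\ge1}\Big(rS_k-\frac c{k+1}\Big).
$$

**Proof sketch of Theorem 2.** Call the stretch from one training to the next a *run*. A run that ends with at least its initial traffic can be repeated forever, so it is no better than a cyclic scheme. Suppose such a run is followed by one that loses traffic. The second run begins with a repeatable stretch. We remove that stretch and one more round, and attach the remainder to the first run. None of the remaining proportions decreases. Repeating this operation leaves only a single descent followed by repeatable runs, and the descent has no effect in the long run. Full proofs of all results appear in the appendix. ∎

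The next theorem shows that the free round is needed. We write $V^\star(c)$ and $V^{\rm cyc}(c)$ when only the cost varies.

**Theorem 3 (The price of cyclic training).**

1. *For all $r,c>0$, the supremum of $V^\star-V^{\rm cyc}$ over instances with reward $r$ and cost $c$ equals $g(r,c)$.*
2. *In every instance, $V^\star(c)\le V^{\rm cyc}(c/2)$. This fails for some instance if $1/2$ is replaced by any larger constant.*

For example, $g(r,c)=c/2$ when $c\le r$, and $g(r,mr)=r/(m+1)$ for every positive integer $m$.

## 4 The Structure of Optimal Training Schemes

### 4.1 Arbitrary Patterns

Theorem 2 restricts the value of an optimal scheme, but it places little restriction on its shape. For a binary word $w$, let $w^\infty=www\cdots$.

**Theorem 4.** *Let $w\in\{0,1\}^N$ start with $1$ and contain $n$ ones, where $0<n<N$ and $\gcd(n,N)=1$. Let $c<rN/n$ and $\varepsilon>0$. There is an instance with reward $r$ and cost $c$ such that:*

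1. *For some constant $C$ and every $T$, every maximizer of $V_T$ is a concatenation of at most $C$ contiguous pieces of $w^\infty$.*
2. *$V^\star=V(w^\infty)\ge r-cn/N-\varepsilon$.*
3. *$S_k\le\frac1{2k}+\varepsilon$ for every $k>N/n$.*

For instance, it can be optimal to train for ten consecutive rounds, rest for eleven, and repeat.

**Proof sketch of Theorem 4.** We make GenAI's advantage over Forum behave like a stock of fuel. Each training adds $N$ units and each round burns $n$. The network effect rounds the stock down to the nearest level visited by $w^\infty$. Coprimality makes following $w$ the only way to avoid waste, and running out of fuel loses the market permanently. ∎

### 4.2 Dominant Releases

The preceding construction uses a large $\beta$ and a steep $R^s$. We now consider instances resembling Example 1.

**Definition 2 (Dominant releases).** An instance has *dominant releases* if $R^s$ has a continuous negative derivative, $\theta:=\frac\beta4\max|(R^s)'|<1$, and
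$$
f_0(0)>f_1(1),\qquad \mu:=\inf_{j\ge1,\ p\in[0,1]}\Big(f_j'(p)-\frac{f_0'(p)}{1-\theta}\Big)>0. \tag{1}
$$

In words, a fresh model attracts more users than any older one and depends less on Forum's condition. Given the other requirements, (1) holds whenever $R^c(0)$ is large enough, with the rest of the instance fixed.

Example 1 has dominant releases. There $\theta=1/4$ and $f_0(0)=\sigma(2)>\sigma(3/2)=f_1(1)$. For $j\ge1$, we have $f_j'\ge\sigma'(3/2)>0.149$, whereas $\frac43f_0'\le\frac43\sigma'(2)<0.141$.

The *evenly spaced scheme* of frequency $\rho\in(0,1]$ trains in rounds $1+\lfloor i/\rho\rfloor$ for $i\ge0$. For $\rho=0$, it trains only in round 1. The alternating scheme of [15] is the case $\rho=2/5$.

**Theorem 5.** *Fix an instance with dominant releases and let $c$ vary. There is a continuous nonincreasing function $\rho^\star:(0,\infty)\to[0,1]$ such that:*

1. *The evenly spaced scheme of frequency $\rho^\star(c)$ attains $V^\star$. Every scheme with a different limiting training frequency has $V(\mathbf x)<V^\star$.*
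2. *The function $\rho^\star$ takes each rational value in $(0,1)$ on an interval of positive length, and each irrational value in $(0,1)$ at exactly one cost.*
3. *The costs with irrational $\rho^\star(c)$ form an uncountable set of Hausdorff dimension zero. At each of them, every eventually periodic scheme has $V(\mathbf x)<V^\star$.*

**Proof sketch of Theorem 5.** Under (1), postponing one training makes it more attractive to postpone every later one. Total traffic is therefore supermodular in the training times, which makes even spacing optimal at each frequency. The interaction between two trainings is positive and decays exponentially with their distance. Positivity creates a plateau at each rational frequency, and the decay makes these plateaus fill almost all of the cost range. ∎

## 5 Social Impact and Regulation

The harm in [15] is attributed to long periods without training. The next result shows that it can also depend on GenAI's freedom to vary those periods by a single round.

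**Proposition 1.** *For every $\varepsilon>0$, there is an instance such that:*

1. *For all large $T$, every maximizer of $V_T$ yields average welfare at most $(\frac12+\varepsilon)R^s(0)$.*
2. *Some cyclic scheme has positive long-run revenue, and every cyclic scheme with nonnegative long-run revenue yields long-run average welfare at least $(1-\varepsilon)R^s(0)$.*

In this instance, training every $k$ rounds keeps the market but loses money, and training every $k+1$ rounds lets Forum recover. Alternating the two is profitable and keeps Forum weak. A requirement to train cyclically, with any period GenAI likes, makes it give up the market.

The regulator in [15] instead caps the time between trainings. Our main bound survives such a cap.

**Proposition 2.** *If schemes must train at least once in every $\Delta$ consecutive rounds, Theorem 2 holds with both suprema restricted to $k\le\Delta$.*

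Hence a regulator who already imposes a cap can also require cyclic training, at a further cost to GenAI of at most one free round per training.

## 6 Discussion and Future Work

We determined the exact worst-case revenue loss of cyclic training. We also showed that optimal schemes can follow nearly arbitrary patterns in general, whereas even spacing is optimal under dominant releases.

Several questions remain. Our worst-case instances use steep network effects, and we do not know the price of cyclic training when $R^s$ is linear. We also do not know whether even spacing is optimal for every linear $R^s$ with $\theta<1$. Finally, Proposition 1 concerns particular instances, and we make no claim that requiring cyclic training always helps users.

## A Transition Functions

Each $f_j$ is continuous and increasing, and $f_0>f_1>\cdots$. Define
$$
F_0(s)=s,\qquad F_{j+1}=f_j\circ F_j,\qquad G_k=F_1+\dots+F_k.
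$$
Under a $k$-cyclic scheme, the proportions in training rounds are eventually iterates of the increasing map $F_k$. They therefore converge, so the long-run averages in Definition 1 exist.

A scheme with horizon $T$ is a list of run lengths $k_1,\dots,k_n$ summing to $T$. Put $s_0=p_1$ and $s_i=F_{k_i}(s_{i-1})$. Its *traffic* is
$$
W=\sum_{i=1}^nG_{k_i}(s_{i-1})=p_2+\dots+p_{T+1},\qquad\text{so}\qquad |TV_T-(rW-cn)|\le r. \tag{2}
$$
Run $i$ is *rising* if $s_i\ge s_{i-1}$, and *falling* otherwise. A number $s\in[0,1]$ is *reachable* if $s\le p_t$ for some scheme and round.

**Lemma 1.** *Let $s$ be reachable.*

1. *If $F_k(s)\ge s$ with $k\ge1$, then $G_k(s)\le kS_k$.*
2. *If $F_a(s)<F_{a-1}(s)$, then $F_{a+1}(s)\le F_a(s)-\delta_a$, where $\delta_a=\min(f_{a-1}-f_a)>0$.*
3. *If $F_l(s)<s$, there is $K$ with $0\le K<l$ such that*
$$
F_0(s),\dots,F_K(s)\ \ge\ s\ >\ F_{K+1}(s)>F_{K+2}(s)>\cdots.
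$$
*If $K\ge1$, then $G_{K+1}(s)\le(K+1)S_K$.*

**Proof of Lemma 1.** For part 1, reach a proportion at least $s$ and then train every $k$ rounds. Every run starts at a proportion at least $s$, so it has traffic at least $G_k(s)$.

For part 2, we have $F_{a+1}(s)\le f_a(F_{a-1}(s))\le F_a(s)-\delta_a$.

For part 3, let $K+1$ be the first index with $F_{K+1}(s)<s$, and apply part 2 repeatedly. If $K\ge1$, then $F_{K+1}(s)$ is smaller than each of $F_1(s),\dots,F_K(s)$. Hence $G_{K+1}(s)\le\frac{K+1}KG_K(s)$, and part 1 applies. ∎

## B Proofs Omitted from Section 3

**Proof of Theorem 2.** The left inequality is immediate. Let $\Lambda=\sup_k(rS_k-\frac c{k+1})$, and define the *surplus* of a finite scheme as $rW-cn-\Lambda T$. Fix $\varepsilon>0$. By (2), it suffices to bound the surplus by $\varepsilon T+C$, with $C$ independent of the scheme and of $T$.

*Step 1: Pieces with nonpositive surplus.* By Lemma 1, a rising run of length $k$ from $s$ satisfies $rG_k(s)-c-k\Lambda\le0$. For a falling run from $s$ with $K\ge1$, the same lemma gives
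$$
rG_{K+1}(s)-c-(K+1)\Lambda\le0. \tag{3}
$$

*Step 2: Merging runs.* Suppose a rising run of length $k$ leads from $s^-$ to $s$ and is followed by a falling run of length $l$. Let $K$ be the index from Lemma 1 for the latter. Since $F_k(s)\ge F_k(s^-)=s$, we have $1\le k\le K$.

Replace the two runs by one run of length $k+l-K-1$. We claim that
$$
F_{k+j}(s^-)\ge F_{K+1+j}(s)\qquad\text{for all }j\ge0.
$$
For $j=0$, this says $s\ge F_{K+1}(s)$. The inductive step follows from $f_{k+j}\ge f_{K+1+j}$ and monotonicity.

In particular, the merged run ends at least as high as the falling run did, so the later proportions do not decrease. The new scheme has one fewer training and $K+1$ fewer rounds, and its traffic is at least $W-G_{K+1}(s)$. By (3), its surplus is at least the old surplus.

Each merge removes a run, so the process terminates. We may therefore assume that all falling runs precede all rising runs. By Step 1, only the falling runs need to be bounded.

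*Step 3: The initial descent.* The falling runs satisfy $p_1=s_0>s_1>\cdots$. In each one with $K\ge1$, discard the first $K+1$ transitions and the training cost, using (3).

Every remaining transition has the form $y\mapsto y'=f_a(y)$, with $y'<y\le p_1$. If $a=0$, it is the first transition of a run with $K=0$, and its surplus is $ry'-c-\Lambda$. Otherwise $a\ge K+1$, and its surplus is $ry'-\Lambda$. The intervals $(y',y]$ are disjoint, so the drops $y-y'$ sum to at most 1.

Let $a_0=\lceil c/\varepsilon\rceil$. We show that every such transition with surplus above $\varepsilon$ drops by at least a fixed $\delta>0$.

- If $a=0$, then $y$ lies in the compact set $\{y\in[0,p_1]:ry-c\ge\Lambda\}$. On this set $f_0(y)<y$. Otherwise Lemma 1 would give $S_1\ge y$, and hence $\Lambda\ge ry-c/2$. Compactness bounds the drop away from zero.
- If $1\le a\le a_0$, the drop is at least $\delta_a$, by Lemma 1.
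- If $a>a_0$, then $y$ lies in the compact set $\{y\in[0,p_1]:ry\ge\Lambda+\varepsilon\}$. On this set $f_{a_0}(y)<y$. Otherwise $F_j(y)\ge y$ for all $j\le a_0$, so $S_{a_0}\ge y$ and $\Lambda\ge ry-\frac c{a_0+1}>ry-\varepsilon$. Since $f_a\le f_{a_0}$, compactness again bounds the drop away from zero.

Thus at most $1/\delta$ transitions have surplus above $\varepsilon$. Each has surplus at most $r+c$, because $\Lambda\ge-c$. The total surplus is at most $\varepsilon T+(r+c)/\delta$. ∎

**Proof of Theorem 3.** Letting $k\to\infty$ shows that $V^{\rm cyc}\ge0$. For every $k$, it follows that
$$
rS_k-\frac c{k+1}-V^{\rm cyc}\le rS_k-\frac c{k+1}-\Big(rS_k-\frac ck\Big)^+\le\min\Big\{r,\frac ck\Big\}-\frac c{k+1}.
$$
Theorem 2 now gives $V^\star-V^{\rm cyc}\le g(r,c)$. It also gives $V^\star(c)\le V^{\rm cyc}(c/2)$, because $k+1\le2k$.

The terms defining $g$ are positive for large $k$ and tend to zero. Hence the maximum is positive and attained at some $k$, for which $c<(k+1)r$. Apply Theorem 4 with $N=(k+1)n-1$ and $n$ large enough that $c<rN/n$.

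A cyclic scheme of period at most $k$ earns at most $r-c/k$. By part 3 of that theorem, one of larger period earns at most $(r/2-c)^++r\varepsilon$. Therefore
$$
V^{\rm cyc}\le(r-c/k)^++r\varepsilon,\qquad V^\star\ge r-cn/N-\varepsilon.
$$
As $n\to\infty$ and $\varepsilon\to0$, the difference of these bounds tends to $g(r,c)$.

Finally, take $c=r$, so that $k=1$, and let $\alpha\in(\frac12,1]$. The same instances have $V^{\rm cyc}(\alpha c)\le(1-\alpha)r+r\varepsilon$, while the lower bound on $V^\star(c)$ tends to $r/2$. ∎

## C Proofs Omitted from Section 4

### C.1 Proofs Omitted from Subsection 4.1

**Proof of Theorem 4.** *Step 1: The instance.* Extend $w$ periodically. Define integers by $z_{t+1}=z_t+Nw_t-n$, choosing $z_1$ so that $\min_t z_t=1$. This sequence has period $N$. By coprimality, $Z=\{z_1,\dots,z_N\}$ has exactly one element in each residue class modulo $N$. Let $z^*=\max Z$, so $z^*\ge N$.

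For an integer $y\ge1$, let $h(y)$ be the largest element of $Z$ not exceeding $y$. For $y\le0$, let $h(y)=n-N$. Given a scheme, define
$$
y_1=z_1,\qquad y_{t+1}=h(y_t)+Nx_t-n.
$$
These integers lie in $[-N,z^*+N]$.

Take $\beta\ge2$ large and put $\eta=\beta^{-2}$. For integers $y\in[-N,z^*+N]$, the intervals $I_y=[\sigma(\beta y),\sigma(\beta(y+2\eta))]$ are disjoint and ordered. Choose a smooth nondecreasing $\chi:[0,1]\to[n-N,z^*]$ that equals $h(y)$ on $I_y$. Set $p_1=\sigma(\beta z_1)$ and
$$
R^s(p)=z^*+1-\chi(p)-\eta p,\qquad R^c(j)=z^*+1-n+N\mathbb 1[j=0]+\eta2^{-j}.
$$
Both functions are positive and strictly decreasing. Since $\chi(0)=n-N$, we also have $R^c(1)<R^s(0)<R^c(0)$.

If $p_t\in I_{y_t}$, then $R^c(\gamma_t)-R^s(p_t)\in[y_{t+1},y_{t+1}+2\eta]$. By induction, $p_t\in I_{y_t}$ for all $t$. On each $I_y$, we have $0<f_j'\le\beta\eta/4\le1/2$.

*Step 2: High and low rounds.* Let $\kappa=\max\{\sigma(-\beta),\sigma(2/\beta)-\frac12\}$, which tends to zero as $\beta\to\infty$. Call round $t$ *high* if $y_t\ge1$, and *low* otherwise. In a high round, $p_t\ge1-\kappa$. After a low round, $y_{t+1}=N(x_t-1)$. Hence all later rounds are low, and
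$$
p_{t+1}\le\kappa+x_t/2. \tag{4}
$$

Call a high round *wasteful* if $y_t\notin Z$, in which case $h(y_t)\le y_t-1$. Suppose rounds $1,\dots,T_0$ are high, $m$ of them are wasteful, and $n'$ of them are training rounds. Summing the recursion for $y_t$ gives
$$
Nn'\ge nT_0+m-(z^*+N). \tag{5}
$$
A $k$-cyclic scheme with $k>N/n$ therefore eventually becomes low. By (4), $S_k\le\kappa+\frac1{2k}$, which proves part 3.

*Step 3: Avoiding waste.* Under $w^\infty$, we have $y_t=z_t$. The $N$-round transition map is a contraction of $I_{z_1}$ into itself. Thus the proportions converge geometrically to a periodic sequence $\bar p_t$ with mean $\bar s\ge1-\kappa$. The total revenue is $Tv+O(1)$, where $v=r\bar s-cn/N$. Constants in $O(1)$ depend only on the instance.

Now take any scheme with horizon $T$, and let $T_0$ be its number of high rounds. Cut these rounds immediately before each wasteful round, obtaining at most $m+1$ blocks. Suppose $t$ and $t+1$ lie in one block and $h(y_t)=z_i$. Then $y_{t+1}\in Z$ and $y_{t+1}\equiv z_i-n\equiv z_{i+1}\pmod N$. Hence $y_{t+1}=z_{i+1}$ and $x_t=w_i$. Each block thus follows $w^\infty$, except possibly in its last decision.

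After the first $N$ rounds of a block, its transitions use the same ages and intervals as the corresponding shift of $\bar p$. The difference between the two proportions is always at most $\kappa$, and from then on it shrinks by at least half in each round. Also, any $b$ consecutive terms of $\bar p$ sum to at most $b\bar s+N\kappa$. The proportions in a block of length $b$ therefore sum to at most $b\bar s+(2N+2)\kappa$.

Combining this with (4) and (5),
$$
TV_T\le T_0v-m\Big(\frac cN-(2N+2)r\kappa\Big)+(T-T_0)\big(r\kappa+(r/2-c)^+\big)+O(1).
$$
Since $(r/2-c)^+<r-cn/N$, for large $\beta$ there is $\zeta>0$ such that
$$
TV_T\le Tv-\zeta(m+T-T_0)+O(1).
$$
This proves part 2. Comparison with $w^\infty$ shows that every maximizer has $m+T-T_0=O(1)$. Each block consists of at most two pieces of $w^\infty$, and each low round is a piece of length one. Part 1 follows. ∎

### C.2 Proofs Omitted from Subsection 4.2

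Assume dominant releases. With $\nu=\min f_0'>0$, we have $\nu\le f_j'\le\theta$ for all $j$. In particular, changing the starting proportion of a list of runs changes its traffic by at most $C_0=\theta/(1-\theta)$.

Let $\mathcal D_n=\{\tau\in\mathbb Z^{n+1}:\tau_0<\dots<\tau_n\}$. Write $W(\tau)$ for the traffic of the runs $k_i=\tau_i-\tau_{i-1}$, started from $p_1$. For $i<j$, whenever all four vectors lie in $\mathcal D_n$, define
$$
M_{ij}(\tau)=W(\tau+e_i+e_j)-W(\tau+e_i)-W(\tau+e_j)+W(\tau).
$$

**Lemma 2.** *There is a positive function $\lambda$, independent of $n$, such that*
$$
\lambda(\tau_j-\tau_i)\le M_{ij}(\tau)\le\frac{\theta^{j-i-1}}{1-\theta}.
$$

**Proof of Lemma 2.** First, $d_k:=\min F_k-\max F_{k+1}>0$ for all $k\ge1$. For $k=1$, this follows from $f_0(0)>f_1(1)$. The inductive step follows from $f_k>f_{k+1}$ and monotonicity.

Let $p$ be the proportion in round $\tau_j$, and let $a=\tau_j-\tau_{j-1}\ge1$. Let $A(p)$ be the sum of the proportions after that round, through $\tau_n$. Let $B(q)$ be the sum after round $\tau_j+1$ when the training is postponed to that round and the proportion there is $q$. For $j=n$, put $A=B=0$. Then
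$$
W(\tau+e_j)-W(\tau)=E(a,p):=f_a(p)+B(f_a(p))-A(p).
$$
The chain rule gives $0\le A'(p)\le f_0'(p)/(1-\theta)$ and $0\le B'\le C_0$. Thus $E$ is nonincreasing in $a$, and $\partial_pE\ge\mu$ by (1).

Replacing $\tau$ by $\tau+e_i$ leaves $A$ and $B$ unchanged. It shortens run $i+1$, which raises the proportion in round $\tau_{i+1}$ by at least $d_{k_{i+1}-1}$. Consequently, $p$ becomes some $p'$ with
$$
d_{k_{i+1}-1}\,\nu^{\tau_j-\tau_{i+1}}\le p'-p\le\theta^{j-i-1}.
$$
The age becomes $a'=a-1\ge1$ if $j=i+1$, and remains $a'=a$ otherwise.

Hence $M_{ij}=E(a',p')-E(a,p)\ge\mu(p'-p)$. This gives the lower bound, since $k_{i+1}\le\tau_j-\tau_i$. For the upper bound,
$$
M_{ij}\le\frac{f_{a'}(p')-f_a(p)}{1-\theta}.
$$
The numerator is at most $1$ if $j=i+1$, and at most $\theta(p'-p)$ otherwise. ∎

The set $\mathcal D_n$ is closed under coordinatewise minimum and maximum. For $\tau,\tau'\in\mathcal D_n$, we can climb from $\tau\wedge\tau'$ to either vector by unit steps within $\mathcal D_n$, always raising the last deficient coordinate. The two climbs use disjoint coordinates, so their joins form a grid of unit squares. Summing Lemma 2 over these squares shows that $W$ is supermodular.

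We use the following result, which extends a theorem of Lovász [7].

**Extension theorem (Murota [12, Chapter 7]).** *Let $\mathcal D\subseteq\mathbb Z^m$ be nonempty and closed under coordinatewise minimum, maximum and addition of $\pm\mathbf 1$. If $W:\mathcal D\to\mathbb R$ is supermodular and $W(\tau+\mathbf 1)=W(\tau)$, then*
$$
\widehat W(\xi)=\int_0^1W(\lfloor\xi+\phi\mathbf 1\rfloor)\,d\phi
$$
*is a concave extension of $W$ to the convex hull of $\mathcal D$.*

**Proof of Theorem 5.** *Step 1: A concave limit.* For $\omega\ge1$, let
$$
\Phi_n(\omega)=\tfrac1n\widehat W(0,\omega,\dots,n\omega).
$$
This function is continuous and concave. The integrand defining $\widehat W$ has period one in $\phi$. Splitting a list of runs into two parts therefore gives
$$
|(n+m)\Phi_{n+m}-n\Phi_n-m\Phi_m|\le C_0.
$$
It follows that $\Phi_n$ converges uniformly to a continuous concave function $\Phi$.

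Put $\Psi(\rho)=\rho\,\Phi(1/\rho)$, which is concave on $(0,1]$. The maps $f_j$ converge uniformly to a contraction, whose fixed point we call $p_\infty$. Hence $G_k/k\to p_\infty$ uniformly. Setting $\Psi(0)=p_\infty$ thus makes $\Psi$ continuous on $[0,1]$.

*Step 2: Even spacing is optimal.* Consider a scheme with $n$ runs, horizon $T$ and traffic $W$, and put $\omega=T/n$. Repeat its list of run lengths periodically. Take the $n$ windows of $mn$ consecutive runs that start in the first period.

Normalized by $\tau_0=0$, their vectors of training times average to $(0,\omega,\dots,mn\omega)$. Each window contains $m-1$ complete copies of the original list. Concavity gives $(m-1)(W-C_0)\le mn\,\Phi_{mn}(\omega)$. Letting $m\to\infty$,
$$
W\le T\,\Psi(n/T)+C_0. \tag{6}
$$

For the evenly spaced scheme of frequency $1/\omega$, consider the $m$ runs following its first $i$ runs. Their traffic is within $C_0$ of
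$$
W\big((\lfloor j\omega+\phi\rfloor)_{j=0}^m\big),\qquad\text{where }\phi=i\omega\bmod1.
$$
This is a step function of $\phi$, and its average over $i$ converges to its integral $m\Phi_m(\omega)$. For irrational $\omega$, this is Weyl's equidistribution theorem [6]. For rational $\omega$ with denominator $q$, it holds because the function is constant on each interval $[l/q,(l+1)/q)$.

Letting $m\to\infty$ shows that the scheme has long-run average proportion $\Psi(1/\omega)$. The case of frequency zero follows from Step 1. Together with (2) and (6), this gives
$$
V^\star=\max_{\rho\in[0,1]}\big(r\Psi(\rho)-c\rho\big).
$$
Moreover, a scheme with limiting frequency $\rho$ earns at most $r\Psi(\rho)-c\rho$.

*Step 3: The corners of $\Psi$.* As $\phi$ traverses the circle $\mathbb R/\mathbb Z$, coordinate $i$ of $(\lfloor i\omega+\phi\rfloor)_i$ jumps at $\phi=-i\omega$. Unless $\omega$ is a fraction with denominator at most $n$, these phases are distinct. Then $n\Phi_n'(\omega)=\sum_i iD_i$, where $D_i$ is the change in $W$ when coordinate $i$ jumps. This derivative is locally constant.

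Let $\omega=b/q>1$ be in lowest terms. Coordinates congruent modulo $q$ now jump together. Just below $\omega$, they jump in increasing order of index. Just above it, they jump in decreasing order.

Every order within a class stays in $\mathcal D_n$. Indeed, for $q\ge2$ no two adjacent coordinates share a class, and for $q=1$ all gaps remain at least $b-1\ge1$.

Reverse each class by adjacent transpositions, swapping each pair once. Swapping $i<j$ lowers $\sum_i iD_i$ by $(j-i)M_{ij}$, evaluated at the vector reached before either coordinate jumps. The slope of $\Phi_n$ therefore drops at $\omega$ by
$$
J_n(\omega)=\frac1n\sum_{\substack{0\le i<j\le n\\ q\mid j-i}}(j-i)M_{ij}.
$$
For the pairs with $j-i=q$, we have $\tau_j-\tau_i=b$. Lemma 2 yields
$$
\frac{n+1-q}n\,\lambda(b)\le J_n(b/q)\le\frac1{1-\theta}\sum_{l\ge1}lq\,\theta^{lq-1}\le C_1q\theta^q,
$$
where $C_1$ depends only on $\theta$.

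Pass to a subsequence along which every $J_n(\omega)$ converges to some $J(\omega)$. A bounded interval contains $O(q)$ fractions with denominator $q$, so dominated convergence applies. On $(1,\infty)$, the measure $-\Phi''$ thus consists exactly of atoms at the rationals, with masses
$$
0<J(b/q)\le C_1q\theta^q.
$$
Since $\Psi'(\rho)=\Phi(\omega)-\omega\Phi'(\omega)$ for $\omega=1/\rho$, the measure $-\Psi''$ on $(0,1)$ consists exactly of atoms of mass $\omega J(\omega)$ at the rational points $1/\omega$.

*Step 4: The staircase.* The atoms are dense, so $\Psi$ is strictly concave. Training in every round maximizes every proportion, so $\Psi$ is maximal at 1 and hence strictly increasing. The maximizer $\rho^\star(c)$ of $r\Psi(\rho)-c\rho$ is therefore unique, continuous and nonincreasing. With Step 2, this proves part 1.

For $\rho\in(0,1)$, we have $\rho^\star(c)=\rho$ exactly when $c/r\in[\Psi'(\rho+),\Psi'(\rho-)]$. This set consists of positive numbers. It has positive length for rational $\rho$ and is a single point for irrational $\rho$. This proves part 2 and the uncountability in part 3.

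Fix $0<\rho_1<\rho_2<1$. The costs with $\rho^\star(c)\in[\rho_1,\rho_2]$ form an interval. Because $\Psi''$ is purely atomic, its length is the sum of the lengths of its plateaus. Remove the plateaus for which $1/\rho$ has denominator at most $Q$. What remains is a union of $O(Q^2)$ intervals of total length $O(Q^2\theta^Q)$.

For every $\alpha>0$, we have $Q^2(Q^2\theta^Q)^\alpha\to0$. Taking a countable union over $\rho_1,\rho_2$ shows that the costs with irrational $\rho^\star(c)$ have Hausdorff dimension zero. Finally, every eventually periodic scheme has a rational limiting frequency, so part 1 completes the proof. ∎

## D Proofs Omitted from Section 5

**Proof of Proposition 1.** Fix a large integer $k$. Use the instance from the proof of Theorem 4 with $n=2$, $N=2k+1$, $r=1$ and $c=k+\frac14$, where $w$ has runs of lengths $k+1$ and $k$. Then $c<N/n$, $Z=\{1,\dots,N\}$ and $R^s(0)=2N-1$.

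Under a maximizer of $V_T$, all but $O(1)$ rounds are high, and the training frequency is $2/N+O(1/T)$. The average of $R^c(\gamma_t)$ is therefore at most $N+1+\eta+O(1/T)$. In high rounds, $u_t\le R^c(\gamma_t)+2N\kappa$. The ratio of average welfare to $R^s(0)$ is thus at most
$$
\frac{N+1+\eta+2N\kappa}{2N-1}+O(1/T).
$$
Taking $k$ large, and then $\beta$ large, proves part 1.

Every proportion is at least $\sigma(-\beta N)>0$, so cyclic schemes of sufficiently long period have positive revenue. A cyclic scheme of period at most $k$ earns at most $1-c/k<0$.

A cyclic scheme of period $k'>k$ eventually becomes low. By (4), its average proportion $\bar p$ is at most $\kappa+\frac1{2k'}$. If its revenue is nonnegative, then $1/k'\le c/k'\le\bar p$, and hence $\bar p\le2\kappa$. In low rounds, $R^s(p_t)\ge R^s(0)-\eta$. Its long-run average welfare is therefore at least $(1-2\kappa)(R^s(0)-\eta)$, which proves part 2 for large $\beta$. ∎

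**Proof of Proposition 2.** A prefix that trains in every round respects the cap, which gives the lower bound. For the upper bound, repeat the proof of Theorem 2 with $\Lambda=\max_{k\le\Delta}(rS_k-\frac c{k+1})$.

Step 1 uses only periods at most $\Delta$. In Step 2, the merged run has length $k+l-K-1\le l-1$, so it respects the cap. In Step 3, take $a_0=\Delta$, so that the last case never occurs. ∎
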